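# Agnostic Reinforcement Learning with Density Features Reduces to Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns low-rank Markov decision processes with *density features*. The learner knows $d$ functions that span all next-state distributions, but knows nothing about how those distributions depend on the current state and action. Its goal is to compete with an arbitrary policy class. Huang, Chen and Jiang (2023) showed that polynomially many episodes suffice, using an algorithm that enumerates the class. We solve the problem in polynomial time, given any efficient agnostic classification algorithm for the class. Such an algorithm is already necessary at horizon one. We use no value function class, completeness condition, reachability condition or resets. The result extends to $d$ unknown features hidden in a well-conditioned dictionary of size $D$, with running time nearly linear in $D$ and a number of episodes polylogarithmic in $D$. Given empirical risk minimization and samplers for the features and the initial state, the dependence on the accuracy is the optimal $\tilde O(\varepsilon^{-2})$.

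On the technical side, we write the state-action distribution of every competitor as a short signed combination of product features. This lets us learn one decision rule per layer that is good under all of these distributions at once. The resulting policy lies outside the class, which is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 1 Introduction

We study episodic reinforcement learning (RL) in a Markov decision process (MDP) with $A$ actions and $H$ layers of states $\mathcal X_1,\ldots,\mathcal X_H$. The layers are finite but arbitrarily large. An episode goes as follows.

1. A state $x_1\in\mathcal X_1$ is drawn from a distribution $\rho$.
2. At layer $h$, the learner sees $x_h$, picks an action $a_h$, and receives a reward whose distribution depends on $(x_h,a_h)$.
3. If $h<H$, the next state is drawn from $P_h(\cdot\mid x_h,a_h)$.

Rewards are nonnegative and sum to at most $1$ along any path. A *decision rule* maps the states of a layer to distributions over actions. A *policy* $\pi=(\pi_1,\ldots,\pi_H)$ has one rule per layer, and $J(\pi)$ is its expected total reward. The learner is given classes of rules $\Pi_1,\ldots,\Pi_H$, each of size at most $M$. With $\Pi=\Pi_1\times\cdots\times\Pi_H$, it must find a policy $\hat\pi$ such that
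$$
J(\hat\pi)\ge \max_{\pi\in\Pi}J(\pi)-\varepsilon. \tag{1}
$$
The problem is *agnostic*: $\Pi$ need not contain an optimal policy or bear any relation to the MDP. The product form loses nothing, since every policy class is contained in the product of its layers.

The MDP has *rank* $d$ if $P_h(x'\mid x,a)=\langle\phi_h(x,a),\psi_{h+1}(x')\rangle$ for some $\mathbb R^d$-valued maps $\phi$ and $\psi$. What can be achieved depends on which factor the learner knows.

- If $\phi$ is known, a near-optimal policy can be found in polynomial time (Jin et al., 2020). This remains true when $\phi$ is a small unknown subset of a long list of features (Golowich et al., 2024a).
- If $\phi$ belongs to a known class, polynomially many episodes suffice, using optimization oracles over that class (Mhammedi et al., 2023).
- If neither factor is known, Eq. (1) requires a number of episodes exponential in $d$ (Sekhari et al., 2021).
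- If the *density features* $\psi$ are known and $\phi$ is arbitrary, $\mathrm{poly}(d,A,H,1/\varepsilon,\log|\Pi|)$ episodes suffice (Huang et al., 2023). That algorithm estimates the state distributions of every policy in $\Pi$, and there can be $M^H$ of them. Its extension to unknown $\psi$ also searches over all candidate feature maps.

To our knowledge, it has remained open whether the last setting admits an efficient algorithm, even with an optimization oracle for each $\Pi_h$.

**Main result.** We give such an algorithm (Algorithm 1 in Appendix A). It works in a more general model, where the density features are hidden in a dictionary.

**Definition 1 (Regular dictionary).** A *$B$-regular dictionary* on $\mathcal X$ consists of functions $\psi_j,u_j:\mathcal X\to\mathbb R$, $j\in[D]$, such that
$$
\sum_x\psi_i(x)u_j(x)=\mathbf 1[i=j],\qquad \|u_j\|_\infty\le1,\qquad\|\psi_j\|_1\le B .
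$$

**Assumption 1 (Sparse density features).** For each $h\ge2$, the learner can evaluate a $B$-regular dictionary on $\mathcal X_h$. There is an unknown set $S_h\subseteq[D]$ with $|S_h|\le d$ such that every $P_{h-1}(\cdot\mid x,a)$ lies in the span of $\{\psi_j:j\in S_h\}$.

Any $d$ known density features satisfy this with $D=d$ and $B=\sqrt d$ after a change of basis (Section 2.1). We access the policy class only through supervised learning.

**Definition 2 (Agnostic learner).** An *agnostic learner* for $\Pi_h$ receives $\alpha,\delta$ and i.i.d. examples $(x,w)\in\mathcal X_h\times[-1,1]^A$. With probability at least $1-\delta$ it returns a rule $\pi'$, not necessarily in $\Pi_h$, with
$$\mathbb E\langle w,\pi'(x)\rangle\ge\max_{\pi\in\Pi_h}\mathbb E\langle w,\pi(x)\rangle-\alpha.$$
It is *efficient* if its running time, and the time to evaluate $\pi'$, are $\mathrm{poly}(A,1/\alpha,\log(M/\delta))$.

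Given efficient agnostic learners, our algorithm achieves Eq. (1) with probability $1-\delta$ using
$$
\mathrm{poly}\big(d,B,A,H,1/\varepsilon,\log(DM/\delta)\big)
$$
episodes, in time $D$ times such a polynomial (Theorem 1). When $H=1$, the RL problem contains the problem of Definition 2, so the requirement on the policy class cannot be weakened. Under stronger oracle access, the number of episodes scales as $\varepsilon^{-2}\log(DM/\delta)$, up to logarithmic factors (Theorem 2).

**Techniques.** We build $\hat\pi$ backward, one layer at a time. Its rule at layer $h$ has to compete with $\pi_h$ under the state distribution of the competitor $\pi$, which we do not know. Density features place the ratio of that distribution to our data distribution in the span of $d$ computable functions $z_i$. The competitor's state-action ratio is then a sparse combination of the product features $z_i(x)\pi_h(a\mid x)$. Linear optimization over these features is a classification problem, and it suffices for finding a rule that competes under every nonnegative ratio in the span. The resulting policy optimizer is in turn used to explore the next layer.

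### 1.1 Related Work

**Densities in RL.** The closest work is Huang et al. (2023). We share their model and their layer-by-layer use of truncated state distributions. Huang and Jiang (2024) point out the lack of efficient methods based on occupancies alone. They develop policy gradient methods whose global guarantees require coverage and further conditions. Amortila et al. (2024) use density ratios for online exploration, together with a realizable value function class. Van der Laan and Kallus (2026) show that a realizable ratio suffices for offline *evaluation*. Abbasi-Yadkori et al. (2019) use occupancy features for planning in a known MDP.

**Agnostic policy learning.** Our backward pass follows Policy Search by Dynamic Programming (PSDP; Bagnell et al., 2003). Under distribution shift, the standard analysis of PSDP needs *policy completeness*, meaning that the class is closed under policy improvement. Without it, even an exploratory reset distribution does not suffice in general (Krishnamurthy et al., 2025; Li, 2026). Golowich et al. (2024b) and Rohatgi and Foster (2025) ask which supervised learning oracles suffice for RL. Building an exploratory policy from approximate linear optimization is an idea we take from Agarwal et al. (2020) and Mhammedi et al. (2023).

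**One rule for many distributions.** Our one-layer subproblem is a form of multi-group learning (Blum and Lykouris, 2020; Tosh and Hsu, 2022). We give two solvers for it.

The first adapts the outcome-indistinguishability boosting of Gopalan et al. (2023) and Kim and Perdomo (2023). The latter already use it to handle covariate shift.

The second predicts with signed product features and then enforces the simplex constraint by clipping, normalizing and modifying the gradient. Lu et al. (2025) developed this scheme for stochastic matrices, extending Luo and Schapire (2015) and Orabona and Pál (2016). We combine it with random playouts (Cesa-Bianchi and Shamir, 2011; Rakhlin et al., 2012), using Poisson sampling as in Haghtalab et al. (2022).

**Technical challenges.** There are two main obstacles. First, density features are signed, so one cannot learn a rule for each feature and mix the results. Searching directly for the worst pair of a state distribution and a competing rule is a bilinear problem, which a classification oracle does not solve.

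Second, exploration and optimization feed errors into each other. Optimization error at one layer becomes coverage error at the next, magnified by $\mathrm{poly}(d)$. A direct induction therefore loses $d^{\Omega(H)}$, and discarding weak dictionary elements causes a similar loss. We keep these errors apart. Optimization error affects only the size of the coefficients and the probability of aborting an episode. Representation error is propagated only through $\ell_1$ contractions.

### 1.2 Notation

We write $[n]=\{1,\ldots,n\}$, $[t]_+=\max\{t,0\}$, and $e_a$ for a coordinate vector. Measures are treated as functions, and products of functions are pointwise. For a function $Q(x,a)$ and a rule $\pi$, let $Q(x,\pi)=\sum_a\pi(a\mid x)Q(x,a)$. For a signed measure $q$ on $\mathcal X_h$, define
$$
(\mathsf P^{\pi}q)(x')=\sum_{x,a}q(x)\pi(a\mid x)P_h(x'\mid x,a),
$$
so that $\|\mathsf P^\pi q\|_1\le\|q\|_1$. The notation $\tilde O$ hides polylogarithmic factors in $d,B,A,H,1/\varepsilon$. We assume exact real arithmetic, including matrix square roots, and unit cost for evaluating a dictionary element. Polynomial factors in the bit length of a state are suppressed.

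## 2 Technical Ingredients

The algorithm has four components. This section states their guarantees. Appendix A specifies the procedures and Appendix B proves the lemmas.

### 2.1 Preprocessing

The following lemma places the model of Huang et al. (2023) within Assumption 1. We assume without loss of generality that the given features are linearly independent.

**Lemma 1.** *Let $\psi^0:\mathcal X\to\mathbb R^d$ have linearly independent coordinates. Set $u=\psi^0/\|\psi^0\|_2$, with $0/0=0$, and $\Sigma=\sum_x\psi^0(x)u(x)^\top$. Then $\psi=\Sigma^{-1}\psi^0$ and $u$ form a regular dictionary with $B=\sqrt{\operatorname{tr}\Sigma/\lambda_{\min}(\Sigma)}$.*

By a theorem of Lewis (1978), every $d$-dimensional subspace of $\mathbb R^{\mathcal X}$ has a basis $\psi^0$ for which $\Sigma$ is the identity. In that basis $B=\sqrt d$. The change of basis is a $d\times d$ matrix that depends only on the features, and we regard it as part of their description.

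Regularity turns density estimation into mean estimation. For a signed measure $q$, let
$$\theta(q)=\sum_xq(x)u(x)\in\mathbb R^D,\qquad\text{so that}\qquad\|\theta(q)\|_\infty\le\|q\|_1.$$
If $q$ lies in the span of $\{\psi_j:j\in S\}$, then $\theta(q)$ is supported on $S$ and $q=\langle\theta(q),\psi\rangle$. By Assumption 1, this applies to every measure of the form $\mathsf P^\pi q'$.

### 2.2 One Rule for Many Distributions

Each step of the backward pass is an instance of the following problem.

**Definition 3 (Shift problem).** Fix a layer $h$. There is an unknown measure $\nu\ge0$ on $\mathcal X_h$ of mass at most $1$. Each pair $(x,a)$ has an unknown payoff distribution on $[-1,1]$ with mean $Q(x,a)$. We are given at most $d$ *atoms* $z_i:\mathcal X_h\to[-1,1]$, collected in a vector $z$.

In one *sample*, we see $x\sim\nu$, choose an action, and see a payoff $y$. With probability $1-\|\nu\|_1$ we see only a null symbol $\bot$. A rule $\hat\pi$ is *$\alpha$-accurate* if, for all $\pi\in\Pi_h$, all measures $q\ge0$ and all vectors $c$,
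$$
\sum_xq(x)\big[Q(x,\pi)-Q(x,\hat\pi)\big]\le\alpha\|c\|_1+4\,\|q-\nu\,c^\top z\|_1. \tag{2}
$$

The solver is told neither $q$ nor $c$. Eq. (2) holds for whichever representation of $q$ gives the best bound.

**Lemma 2.** *Given an efficient agnostic learner for $\Pi_h$, an $\alpha$-accurate rule can be found with probability at least $1-\delta$. The number of samples, the running time and the time to evaluate the rule are $\mathrm{poly}(d,A,1/\alpha,\log(M/\delta))$.*

An *empirical risk minimization (ERM) oracle* takes a finite list of pairs $(x_s,w_s)\in\mathcal X_h\times\mathbb R^A$ and maximizes $\sum_s\langle w_s,\pi(x_s)\rangle$ over $\Pi_h$. By Hoeffding's inequality, it is an agnostic learner that needs $O(\alpha^{-2}\log(2M/\delta))$ examples.

**Lemma 3.** *Let $\alpha\le1$. Suppose we have an ERM oracle for $\Pi_h$, and can simulate Poisson processes whose intensity is any multiple of a measure $\tilde\nu\ge0$ with $\|\tilde\nu-\nu\|_1\le\alpha/(4A)$. Then an $\alpha$-accurate rule can be found with probability at least $1-\delta$ from*
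$$
n=\big\lceil(88A/\alpha)^2\log(4dM/\delta)\big\rceil
$$
*samples. Finding and evaluating the rule take $\mathrm{poly}(n,d,A)$ oracle calls and expected time.*

### 2.3 Gates and Charts

Some states are too hard to reach for any data distribution to cover them, so we discard them softly. A *gate* is a function $\kappa_h:\mathcal X_h\to[0,1]$. In the *gated process*, an episode arriving at $x_h$ is aborted with probability $1-\kappa_h(x_h)$ and collects nothing from then on. The learner can simulate this with its own coins.

Let $p^\pi_h(x)$ be the probability that $\pi$ arrives at $x\in\mathcal X_h$ in the gated process. It depends only on the earlier gates:
$$
p_1^\pi=\rho,\qquad p^\pi_{h+1}=\mathsf P^{\pi_h}(\kappa_hp_h^\pi).
$$

The next definition uses parameters fixed in Eq. (3) of Appendix A. The bound $R$ is $\tilde O(d^2)$, and $\eta,\zeta,\alpha$ are $\varepsilon$ divided by polynomials, up to logarithms.

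**Definition 4 (Chart).** A *chart* at layer $h$ consists of a list of policies, a gate $\kappa_h$, a vector $z_h$ of at most $d$ atoms, and a measure $\tilde\nu_h\ge0$. To *roll in* is to run a uniformly random policy from the list in the gated process until it arrives at layer $h$. Let $\nu_h$ be the resulting arrival measure. The chart is *valid* if the following hold for every $\pi\in\Pi$.

- **(V1)** There is $c$ with $\|c\|_1\le R$ and $\|\kappa_hp_h^\pi-\nu_h\,c^\top z_h\|_1\le h\zeta$.
- **(V2)** $\|(1-\kappa_h)p_h^\pi\|_1\le\varepsilon/(2H)$.
- **(V3)** $\|\tilde\nu_h-\nu_h\|_1\le\alpha/(4A)$.

At layer $1$, a valid chart is given by any policy, $\kappa_1\equiv1$, the single atom $1$, and $\tilde\nu_1=\rho$. The measure $\tilde\nu_h$ is used only by the solver of Lemma 3.

Valid charts allow policy optimization without completeness. The procedure **Optimize** solves one shift problem at each of the layers $h,h-1,\ldots,1$. Its objective is either a known function of $x_{h+1}$ with values in $[-1,1]$ or, when $h=H$, the total reward. Let $\tilde J$ denote the expected objective in the gated process.

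**Lemma 4.** *Suppose the charts at layers $1,\ldots,h$ are valid and every solver call returns an $\alpha$-accurate rule. Then Optimize returns $\hat\pi$ with $\tilde J(\hat\pi)\ge\max_{\pi\in\Pi}\tilde J(\pi)-\eta$.*

### 2.4 Extending the Charts

The procedure **Extend** builds the chart at layer $h+1$ in three steps.

1. It screens the dictionary, keeping the elements that correlate with some product feature of layer $h$.
2. It calls Optimize on linear functions of $u(x_{h+1})$, until the policies found approximately span the vectors $\theta(p^\pi_{h+1})$, $\pi\in\Pi$, with small coefficients.
3. It computes the gate and the atoms from the estimated densities of these policies.

**Lemma 5.** *Suppose the charts at layers $1,\ldots,h$ are valid and all randomized subroutines meet their guarantees. Then Extend makes at most $R$ calls to Optimize and returns a valid chart at layer $h+1$.*

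## 3 Main Result

Algorithm 1 calls Extend on successive layers and then calls Optimize on the total reward. Throughout, $\varepsilon,\delta\in(0,1/2]$.

**Theorem 1 (Main result).** *Suppose Assumption 1 holds and each $\Pi_h$ has an efficient agnostic learner. With probability at least $1-\delta$, Algorithm 1 with the solver of Lemma 2 returns a policy satisfying Eq. (1). The number of episodes and the time to evaluate the policy are*
$$
\mathrm{poly}\big(d,B,A,H,1/\varepsilon,\log(DM/\delta)\big),
$$
*and the running time is at most $D$ times such a polynomial.*

The converse is immediate. Given examples $(x,w)$, simulate a one-step MDP whose reward for action $a$ is $(1+w_a)/2$. Any efficient algorithm achieving Eq. (1) is then an efficient agnostic learner. In this sense, RL with density features and agnostic classification are polynomially equivalent.

The second solver gives the optimal dependence on $\varepsilon$ and $\log M$, up to logarithmic factors.

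**Theorem 2.** *Suppose Assumption 1 holds and each $\Pi_h$ has an ERM oracle. Suppose also that we know the norms $\|\psi_j\|_1$ and can sample from $\rho$ and from each $|\psi_j|/\|\psi_j\|_1$. With probability at least $1-\delta$, Algorithm 1 with the solver of Lemma 3 achieves Eq. (1) using*
$$
\tilde O\left(\frac{A^2B^4d^{12}H^7\log(DM/\delta)}{\varepsilon^2}\right)
$$
*episodes. Counting oracle calls as single steps, the time bounds of Theorem 1 hold in expectation.*

**Proof sketch of Theorems 1 and 2.** By Lemma 5 and induction, all charts are valid. By Lemma 4, the final policy is within $\eta$ of every $\pi\in\Pi$ in the gated process. Condition (V2) shows that gating costs $\pi$ at most $\varepsilon/2$, and removing the gates can only help our own policy. Appendix C gives the details and counts the resources.

**Remark 1 (Wavelet dictionaries).** Let $\mathcal X_h=[D]$ with $D$ a power of two. Let the $u_j$ be the all-one vector and the Haar wavelets, with entries in $\{0,\pm1\}$, and let $\psi_j=u_j/\|u_j\|_1$. This dictionary is $1$-regular.

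Suppose the next-state distributions of each layer are piecewise constant, with $k$ common but unknown breakpoints. Each breakpoint affects at most one wavelet per scale, so $d\le1+k\log_2D$. Each state meets only $1+\log_2D$ dictionary elements. The algorithm can skip every element that its samples do not meet, since the corresponding estimates are zero. The running time therefore becomes polynomial in $\log D$.

Finally, the output of Algorithm 1 is generally not in $\Pi$. This cannot be avoided, so no algorithm that selects a member of the class can be made efficient.

**Proposition 1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds $\hat\pi\in\Pi$ satisfying Eq. (1) with $\varepsilon=0.1$ and success probability $2/3$. This holds even if the MDP is known, $A=M=2$, $B=1$ and $D=d$.*

## 4 Conclusion

With density features, agnostic RL is computationally no harder than agnostic classification, even when the features must be selected from a large regular dictionary. The features confine the unknown distribution shift to a small linear space, and a rule outside the class can handle that entire space at once. We have not optimized the powers of $d$ and $H$. Their optimal values remain open, as does an efficient algorithm with $\sqrt T$ regret.

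# Appendix

Appendix A specifies the algorithm, Appendix B proves the lemmas of Section 2, and Appendix C proves the results of Section 3. Appendix D compares them with earlier work.

## A Details of the Algorithm

Note that $B\ge1$, by Definition 1. Set $\lambda=\varepsilon/(8Hd^{3/2}B)$. Let $\bar m$ be the largest integer $m$ with $m-1\le d\log_2(1+m/\lambda^2)$, so that $1\le\bar m=\tilde O(d)$. The remaining parameters are
$$
R=2d\bar m,\quad \eta=\frac{\lambda}{2\sqrt d},\quad \alpha=\frac{\eta}{2HR},\quad \zeta=\frac{\eta}{8H^2},\quad \tau=\frac{\zeta}{5ARdB},\quad\delta_0=\frac{\delta}{5H^2RD}. \tag{3}
$$
When a sample is $\bot$, the corresponding classification example is an arbitrary fixed state with $w=0$.

### A.1 Solvers for the Shift Problem

**Solver of Lemma 2.** Maintain $\hat Q:\mathcal X_h\times[A]\to[-1,1]$, initially zero. Let $\hat\pi$ be its greedy rule, with ties broken by index. For an atom $z_i$, a sign $s$ and a rule $\pi$, define
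$$
\mathrm{cor}(i,s,\pi)=s\sum_x\nu(x)z_i(x)\,(Q-\hat Q)(x,\pi).
$$
A sample with a uniform action $a$ gives the example $w=\tfrac12sz_i(x)(y-\hat Q(x,a))e_a$, for which $\mathbb E\langle w,\pi(x)\rangle=\mathrm{cor}(i,s,\pi)/(2A)$. Repeat the following with fresh samples.

1. For each $(i,s)$, run the learner on these examples with accuracy $\alpha/(16A)$, obtaining $\pi_{i,s}$.
2. Estimate $\mathrm{cor}(i,s,\pi)$ to within $\alpha/8$, for all $(i,s)$ and $\pi\in\{\pi_{i,s},\hat\pi\}$.
3. If no estimate exceeds $\alpha/4$, return $\hat\pi$. Otherwise, take a triple $(i,s,\pi)$ whose estimate does. Add $\frac\alpha8sz_i(x)\pi(a\mid x)$ to $\hat Q(x,a)$ and clip the result to $[-1,1]$.

**Solver of Lemma 3.** Write $\xi=(x,a)$, $\mu(\xi)=\nu(x)/A$ and $\tilde\mu(\xi)=\tilde\nu(x)/A$. Let $\mathbf 1_\xi$ be the unit mass at $\xi$. The product features are
$$
\mathcal F=\big\{(x,a)\mapsto\pm z_i(x)\pi(a\mid x)\ :\ z_i\text{ an atom},\ \pi\in\Pi_h\big\}.
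$$
For a signed measure $G$ given as a list, the seminorm $\|G\|_{\mathcal F}=\max_{f\in\mathcal F}\sum_\xi G(\xi)f(\xi)$ can be computed with at most $2d$ ERM calls.

Let $Z_r$ be a Poisson process of intensity $r\tilde\mu$ whose points carry independent uniform signs, viewed as a signed measure. Define
$$
\Phi_t(G)=\mathbb E\,\|G+8Z_{n-t}\|_{\mathcal F}.
$$
Start from $G_0=0$. For $t=1,\ldots,n$, do the following.

1. Let $\bar f_t(\xi)=\frac12[\Phi_t(G_{t-1}+\mathbf 1_\xi)-\Phi_t(G_{t-1}-\mathbf 1_\xi)]$. Draw and store $n$ independent copies of $Z_{n-t}$. Define $f_t$ like $\bar f_t$, with the expectation replaced by the average over these copies.
2. Let $\pi_t(a\mid x)\propto[f_t(x,a)]_+$. Use the uniform distribution if all these numbers are zero.
3. Observe $x_t$, draw a uniform action $a_t$, and set $\xi_t=(x_t,a_t)$. With probability $1/2$, play $a_t$ and set $g_t^{\rm raw}=y$. Otherwise, play an action drawn from $\pi_t(x_t)$ and set $g^{\rm raw}_t=-y$.
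4. Set $g_t=g_t^{\rm raw}$ if $f_t(\xi_t)\ge0$, and $g_t=[g_t^{\rm raw}]_+$ otherwise. Let $G_t=G_{t-1}+g_t\mathbf 1_{\xi_t}$.

If the sample is $\bot$, set $g_t=0$ and read every function of $\xi_t$ as zero. Return $\hat\pi=\frac1n\sum_t\pi_t$.

### A.2 Pseudocode

**Optimize** (at layer $h$). For $\ell=h,\ldots,1$, let $\hat\pi_\ell$ be the solver's output, with accuracy $\alpha$, on the following shift problem. The atoms are $z_\ell$ and the class is $\Pi_\ell$. One sample uses one episode:

1. Roll in to layer $\ell$, and report $\bot$ if the episode is aborted on the way.
2. Play the solver's action, *without* applying $\kappa_\ell$.
3. Follow $\hat\pi_{\ell+1},\ldots,\hat\pi_h$ with the gates $\kappa_{\ell+1},\ldots,\kappa_h$. The payoff is the objective collected from layer $\ell$ onward.

**Extend** (from layer $h$ to layer $h+1$). Here $\psi,u,S$ refer to layer $h+1$.

*Step 1: Screening.* Roll in to layer $h$, play a uniform action $a$ without applying $\kappa_h$, and observe $(x,a,x')$. For each atom $z_{h,i}$, each $j\in[D]$ and each sign $s$, this gives an example
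$$w=s\,z_{h,i}(x)\,u_j(x')\,e_a.$$
Run the learner with accuracy $\tau$ for every $(i,j,s)$, using one shared batch of episodes. With a second shared batch, estimate the value $\mathbb E\langle w,\pi'(x)\rangle$ of every returned rule $\pi'$ to within $\tau$. Let $U$ be the set of $j$ for which some estimate exceeds $\tau$.

*Step 2: Spanning.* For a policy $\sigma$, the subroutine **Estimate**$(\sigma)$ averages $u(x_{h+1})$ over gated episodes, counting aborted ones as zero. It uses enough episodes to estimate $\theta(p_{h+1}^\sigma)$ to within $\tau$ in $\ell_\infty$. It then zeroes all entries of magnitude at most $\tau$.

Start with an arbitrary policy $\sigma_1$ and $\hat\theta_1=\mathrm{Estimate}(\sigma_1)$. Given the list $(\sigma_i,\hat\theta_i)_{i\le m}$, let
$$
W=U\cup\bigcup_{i\le m}\operatorname{supp}\hat\theta_i,\qquad\Lambda=\lambda^2I+\sum_{i\le m}\hat\theta_i\hat\theta_i^\top\in\mathbb R^{W\times W}.
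$$
Vectors in $\mathbb R^W$ are padded with zeros when needed. For each $v\in\{\pm\Lambda^{-1/2}e_j:j\in W\}$, call Optimize with the objective $(\lambda/\sqrt d)\langle v,u(x_{h+1})\rangle$. Apply Estimate to the resulting policy $\sigma$ to get $\hat\theta$. If $\langle v,\hat\theta\rangle>1$ for some $v$, append one such pair $(\sigma,\hat\theta)$ and repeat. Otherwise stop.

*Step 3: The chart.* Let $\psi_W$ be the restriction of $\psi$ to the coordinates in $W$, and define
$$
N=\sum_{i\le m}|\langle\hat\theta_i,\psi\rangle|,\qquad\bar N=N+\lambda\sum_{j\in W}|\psi_j|.
$$
With $0/0=0$, return the list $\sigma_1,\ldots,\sigma_m$ together with
$$
\kappa_{h+1}=N/\bar N,\qquad z_{h+1}=\Lambda^{1/2}\psi_W/\bar N,\qquad\tilde\nu_{h+1}=N/m.
$$
If $W$ is empty, use the single atom $0$.

> **Algorithm 1.**
> 1. Start with the chart at layer $1$ from Section 2.3.
> 2. For $h=1,\ldots,H-1$, call Extend to obtain the chart at layer $h+1$.
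> 3. Return the policy found by Optimize for the total reward. It is run without gates.
>
> Each solver call, each learner call in screening, each second screening batch and each call to Estimate is given failure probability $\delta_0$. If $|W|>d$ or $m>\bar m$ ever occurs, halt and return any policy.

## B Details of the Technical Ingredients

### B.1 Preprocessing

**Proof of Lemma 1.** Linear independence makes $\Sigma$ positive definite. We have $|u_j|\le1$ and $\sum_x\psi(x)u(x)^\top=\Sigma^{-1}\Sigma=I$. Apply Cauchy–Schwarz over the states with $\psi^0(x)\ne0$:
$$
\|\psi_j\|_1^2\le\sum_x\frac{\psi_j(x)^2}{\|\psi^0(x)\|_2}\cdot\sum_x\|\psi^0(x)\|_2=(\Sigma^{-1})_{jj}\operatorname{tr}\Sigma\le\frac{\operatorname{tr}\Sigma}{\lambda_{\min}(\Sigma)}.\qquad\blacksquare
$$

### B.2 One Rule for Many Distributions

**Proof of Lemma 2.** Suppose all learner calls and estimates meet their accuracy. Then every update uses a triple with $\mathrm{cor}\ge\alpha/8$.

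Consider the potential $\sum_x\nu(x)\sum_a(Q-\hat Q)(x,a)^2$, which starts at no more than $A$. Before clipping, an update changes it by
$$
-\frac\alpha4\,\mathrm{cor}(i,s,\pi)+\frac{\alpha^2}{64}\sum_x\nu(x)z_i(x)^2\sum_a\pi(a\mid x)^2\le-\frac{\alpha^2}{64}.
$$
Clipping cannot increase it, because $Q\in[-1,1]$. So there are at most $64A/\alpha^2$ updates. We stop the loop if this bound is exceeded, and divide $\delta$ among the polynomially many calls and estimates. Hoeffding's inequality bounds the cost of the estimates. To evaluate $\hat Q(x,\cdot)$ at a new state, replay the updates in order. This also yields the earlier greedy rules at $x$, and takes polynomial time.

At termination, for all $(i,s)$ and all $\pi\in\Pi_h\cup\{\hat\pi\}$,
$$\mathrm{cor}(i,s,\pi)\le\alpha/4+\alpha/8+\alpha/8=\alpha/2.$$
Fix $\pi\in\Pi_h$ and let $\Gamma(x)=(Q-\hat Q)(x,\pi)-(Q-\hat Q)(x,\hat\pi)$. Then $|\Gamma|\le4$, and $|\sum_x\nu z_i\Gamma|\le\alpha$ for every $i$. Since $\hat\pi$ is greedy for $\hat Q$, we also have $Q(x,\pi)-Q(x,\hat\pi)\le\Gamma(x)$. For $q\ge0$, the left side of Eq. (2) is therefore at most
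$$
\sum_xq\,\Gamma\le\sum_x\nu\,(c^\top z)\,\Gamma+4\|q-\nu\,c^\top z\|_1\le\alpha\|c\|_1+4\|q-\nu\,c^\top z\|_1.\qquad\blacksquare
$$

**Proof of Lemma 3.** Let $L=\log(4dM/\delta)\ge1$ and $\beta=\|\tilde\nu-\nu\|_1=\|\tilde\mu-\mu\|_1$. The mass of $\tilde\mu$ is at most $2$. The proof has three steps.

**Step 1: The effect of enforcing the constraint.** Let $\mathrm{Adv}_t(x,a)=Q(x,a)-Q(x,\pi_t)$. Given the past, $f_t$ and $\xi_t$, the mean of $g^{\rm raw}_t$ is $\mathrm{Adv}_t(\xi_t)/2$. For every $\xi$, let $\bar g_t(\xi)\in[-1,1]$ be the mean that $g_t$ has when $\xi_t=\xi$.

Always $g_t\ge g_t^{\rm raw}$. Equality holds when $f_t(\xi_t)\ge0$, and $g_t\ge0$ otherwise. Hence, pointwise,
$$
\bar g_t\ge\tfrac12\mathrm{Adv}_t,\qquad f_t\,\bar g_t\le\tfrac12[f_t]_+\mathrm{Adv}_t. \tag{4}
$$
By the definition of $\pi_t$, $\sum_a[f_t(x,a)]_+\mathrm{Adv}_t(x,a)=0$ for every $x$. So $g_tf_t(\xi_t)$ has nonpositive conditional mean.

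Let $\mathbb E_t$ condition on rounds $1,\ldots,t-1$. For each $\xi$, the value $f_t(\xi)$ is an average of $n$ independent variables in $[-1,1]$ with mean $\bar f_t(\xi)$. These variables are independent of $\xi_t$. Therefore
$$
\mathbb E_t\big[g_t\bar f_t(\xi_t)\big]\le\mathbb E_t\big|\bar f_t(\xi_t)-f_t(\xi_t)\big|\le n^{-1/2}. \tag{5}
$$

**Step 2: Bounding $\|G_n\|_{\mathcal F}$.** Fix $t$ and write $G=G_{t-1}$. The function $\Phi_t$ is convex, and it changes by at most $1$ when a unit mass is added or removed. So
$$
\Delta_t(\xi):=\tfrac12\big[\Phi_t(G+\mathbf 1_\xi)+\Phi_t(G-\mathbf 1_\xi)\big]-\Phi_t(G)\in[0,1].
$$
The measure $G_t$ is the convex combination of $G\pm\mathbf 1_{\xi_t}$ with weights $(1\pm g_t)/2$. This gives
$$
\Phi_t(G_t)\le\Phi_t(G)+\Delta_t(\xi_t)+g_t\bar f_t(\xi_t). \tag{6}
$$

By superposition of Poisson processes, $\Phi_{t-1}(G)=\mathbb E\,\Phi_t(G+8Z_1)$. Condition on the locations of the points of $Z_1$ and average over their signs.

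- By Jensen's inequality, the result is always at least $\Phi_t(G)$.
- If there is exactly one point, located at $\xi$, the result is at least $\Phi_t(G)+8\Delta_t(\xi)$. Indeed, $r\mapsto\frac12[\Phi_t(G+r\mathbf 1_\xi)+\Phi_t(G-r\mathbf 1_\xi)]-\Phi_t(G)$ is convex and vanishes at $0$.

The second case has probability at least $e^{-2}\tilde\mu(\xi)$, and $8e^{-2}\ge1$. Therefore
$$
\Phi_{t-1}(G)\ge\Phi_t(G)+\sum_\xi\tilde\mu\,\Delta_t\ge\Phi_t(G)+\sum_\xi\mu\,\Delta_t-\beta. \tag{7}
$$

Let $Y_t=\Delta_t(\xi_t)-\sum_\xi\mu\,\Delta_t+g_t\bar f_t(\xi_t)\in[-2,2]$. Eqs. (6) and (7) give
$$\Phi_t(G_t)-\Phi_{t-1}(G_{t-1})\le Y_t+\beta,$$
and Eq. (5) gives $\mathbb E_tY_t\le n^{-1/2}$. By the Azuma–Hoeffding inequality, $\sum_tY_t\le\sqrt n+\sqrt{8nL}$ with probability at least $1-\delta/2$.

If $Z_n$ has $K$ points, Massart's finite class lemma bounds the conditional mean of $\|Z_n\|_{\mathcal F}$ by $\sqrt{2K\log(2dM)}$. Since $\mathbb EK\le2n$, we get $\Phi_0(0)\le16\sqrt{nL}$. Summing over $t$,
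$$
\|G_n\|_{\mathcal F}=\Phi_n(G_n)\le20\sqrt{nL}+n\beta.
$$

**Step 3: Passing to an arbitrary $q$.** Let $\bar g=\frac1n\sum_t\bar g_t$. For each $f\in\mathcal F$, the variable $g_tf(\xi_t)\in[-1,1]$ has mean $\sum_\xi\mu\bar g_tf$ given the past and $f_t$. Apply the Azuma–Hoeffding inequality with a union bound over $\mathcal F$. With overall probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$
\sum_\xi\mu\,\bar g\,f\le\frac{\|G_n\|_{\mathcal F}}n+\sqrt{\frac{2L}n}\le22\sqrt{\frac Ln}+\beta\le\frac\alpha{2A}.
$$
Since $\mathcal F$ is symmetric and $\mu=\nu/A$, this says that $|\sum_x\nu(x)z_i(x)\bar g(x,\pi)|\le\alpha/2$ for all $i$ and all $\pi\in\Pi_h$.

Averaging the first inequality of Eq. (4) gives $Q(x,\pi)-Q(x,\hat\pi)\le2\bar g(x,\pi)$. For $q\ge0$, the left side of Eq. (2) is therefore at most
$$
2\sum_xq(x)\bar g(x,\pi)\le\alpha\|c\|_1+2\|q-\nu\,c^\top z\|_1 .
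$$
Finally, evaluating $\pi_t$ at one state takes at most $4dAn$ ERM calls, on lists of expected length $O(n)$. $\blacksquare$

### B.3 Gates and Charts

**Proof of Lemma 4.** Fix $\pi\in\Pi$. Let $Q_\ell$ be the mean payoff in the shift problem at layer $\ell$. Let $\pi^{(\ell)}$ follow $\pi$ on the first $\ell$ layers and $\hat\pi$ afterwards. The policies $\pi^{(\ell)}$ and $\pi^{(\ell-1)}$ differ only at layer $\ell$, and both pass its gate with measure $\kappa_\ell p_\ell^\pi$. Hence
$$
\tilde J(\pi^{(\ell)})-\tilde J(\pi^{(\ell-1)})=\sum_x\kappa_\ell(x)p^\pi_\ell(x)\big[Q_\ell(x,\pi_\ell)-Q_\ell(x,\hat\pi_\ell)\big].
$$
Apply Eq. (2) with $q=\kappa_\ell p^\pi_\ell$ and the vector $c$ from (V1). The right side is at most $\alpha R+4H\zeta=\eta/H$. Summing over $\ell\le h$ proves the lemma. $\blacksquare$

### B.4 Extending the Charts

**Proof of Lemma 5.** Fix $\pi\in\Pi$ and write $p=p^\pi_{h+1}$. We follow the three steps of Extend.

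**Step 1: Screening adds little error.** In the classification problem indexed by $(i,j,s)$, an arbitrary rule $\pi'$ has value
$$
\mathbb E\langle w,\pi'(x)\rangle=\frac sA\,\theta_j\big(\mathsf P^{\pi'}(\nu_hz_{h,i})\big).
$$
If $j\notin S$, this is zero for every rule, so no estimate exceeds $\tau$. Thus $U\subseteq S$.

If $j\notin U$, each returned rule has value at most $2\tau$. So each rule in $\Pi_h$ has value at most $3\tau$, for both signs. In particular,
$$
\big|\theta_j\big(\mathsf P^{\pi_h}(\nu_hz_{h,i})\big)\big|\le3A\tau\qquad\text{for all }i\text{ and all }j\notin U. \tag{8}
$$

Take $c$ from (V1) at layer $h$, and let $q=\mathsf P^{\pi_h}(\nu_hc^\top z_h)$. Since $\mathsf P^{\pi_h}$ is an $\ell_1$ contraction, $\|p-q\|_1\le h\zeta$. Also $q=\sum_{j\in S}\theta_j(q)\psi_j$, and Eq. (8) gives $|\theta_j(q)|\le3AR\tau$ for $j\notin U$.

Let $\vartheta$ equal $\theta(q)$ on $U$ and zero elsewhere, and let $\tilde p=\langle\vartheta,\psi\rangle$. Then
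$$
\|p-\tilde p\|_1\le h\zeta+3ARdB\tau=\big(h+\tfrac35\big)\zeta\le H\zeta. \tag{9}
$$
We truncated $q$ rather than $p$. This is why the inherited error $h\zeta$ is not multiplied by $dB$.

**Step 2: Spanning terminates and bounds the coefficients.** Every output $\hat\theta$ of Estimate$(\sigma)$ lies in $[-1,1]^D$, is supported on $S$, and satisfies
$$
\|\hat\theta-\theta(p^\sigma_{h+1})\|_\infty\le2\tau. \tag{10}
$$
So $W\subseteq S$ throughout. Each direction $v$ has $\|v\|_2\le1/\lambda$, and hence $\|v\|_1\le\sqrt d/\lambda$. The objectives passed to Optimize therefore lie in $[-1,1]$.

Define $\Lambda_S$ by the same formula as $\Lambda$, but on $\mathbb R^S$. It is block diagonal, with blocks $\Lambda$ and $\lambda^2I$. An appended vector satisfies
$$\hat\theta^\top\Lambda_S^{-1}\hat\theta\ge\langle v,\hat\theta\rangle^2>1,$$
so appending it at least doubles $\det\Lambda_S$. The diagonal entries of $\Lambda_S$ are at most $\lambda^2+m$. By Hadamard's inequality,
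$$
2^{m-1}\lambda^{2|S|}\le\det\Lambda_S\le(\lambda^2+m)^{|S|}.
$$
Hence $m\le\bar m$, and Optimize is called at most $2d\bar m=R$ times.

Consider the last iteration, in which every direction has $\langle v,\hat\theta\rangle\le1$. Lemma 4 and Eq. (10) give
$$\langle v,\theta(p)\rangle\le1+\frac{\sqrt d}\lambda(\eta+2\tau).$$
Since $\theta(\tilde p)=\vartheta$, Eq. (9) gives $\|\vartheta-\theta(p)\|_\infty\le H\zeta$. Using $2\tau+H\zeta\le\eta$,
$$
\langle v,\vartheta\rangle\le1+\frac{\sqrt d}{\lambda}(\eta+2\tau+H\zeta)\le2 .
$$
The vector $\vartheta$ is supported on $U\subseteq W$. So $b=\Lambda^{-1/2}\vartheta$ is well defined, and $\|b\|_\infty\le2$.

**Step 3: The chart is valid.** We drop the subscript $h+1$. At every state,
$$
\|\Lambda^{1/2}\psi_W\|_2^2=\lambda^2\|\psi_W\|_2^2+\sum_{i\le m}\langle\hat\theta_i,\psi\rangle^2\le\bar N^2 .
$$
So $\|z\|_2\le1$, and the atoms take values in $[-1,1]$. Moreover,
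$$
\tilde p=b^\top\Lambda^{1/2}\psi_W=\bar N\,b^\top z,\qquad|b^\top z|\le2\sqrt d. \tag{11}
$$
This also holds where $\bar N=0$, because $\psi_W=0$ there.

By Eq. (10), $\|\langle\hat\theta_i,\psi\rangle-p^{\sigma_i}\|_1\le2dB\tau$. Since $p^{\sigma_i}\ge0$, the same bound holds with $|\langle\hat\theta_i,\psi\rangle|$ in place of $\langle\hat\theta_i,\psi\rangle$. Summing over $i$,
$$
\|N-m\nu\|_1\le2mdB\tau. \tag{12}
$$

*Condition (V1).* Take $c=mb$, so that $\|c\|_1\le2d\bar m=R$. By Eq. (11), $\kappa\tilde p=N\,b^\top z$. Eqs. (9), (11) and (12) then give
$$
\|\kappa p-\nu\,c^\top z\|_1\le\|p-\tilde p\|_1+2\sqrt d\,\|N-m\nu\|_1\le\big(h+\tfrac35\big)\zeta+2RdB\tau\le(h+1)\zeta .
$$

*Condition (V2).* We have $(1-\kappa)\bar N=\lambda\sum_{j\in W}|\psi_j|$. By Eqs. (9) and (11),
$$
\|(1-\kappa)p\|_1\le H\zeta+2\sqrt d\cdot\lambda dB=\frac{\eta}{8H}+\frac\varepsilon{4H}\le\frac\varepsilon{2H}.
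$$

*Condition (V3).* By Eq. (12),
$$\|\tilde\nu-\nu\|_1\le2dB\tau=\frac{\eta}{20H^2AR}\le\frac{\alpha}{4A}.\qquad\blacksquare$$

## C Proof of Main Results

**Proof of Theorems 1 and 2.**

**Step 1: Correctness.** Each call to Extend makes at most $2dD$ learner calls in screening, uses one second screening batch, and makes at most $R+1$ calls to Estimate and $HR$ solver calls. The final call to Optimize adds $H$ solver calls. The total is at most $5H^2RD$.

Each of these subroutines fails with probability at most $\delta_0$, provided the charts it uses are valid. The screening calls share episodes, but each sees i.i.d. examples from its own distribution, and a union bound needs no independence between them. By Lemma 5 and induction on the layer, with probability at least $1-\delta$ no subroutine fails and all charts are valid.

On this event, fix $\pi\in\Pi$. Its probability of being aborted is $\sum_h\|(1-\kappa_h)p_h^\pi\|_1\le\varepsilon/2$, by (V2). The total reward is at most $1$, so $\tilde J(\pi)\ge J(\pi)-\varepsilon/2$. Rewards are nonnegative, so $J(\hat\pi)\ge\tilde J(\hat\pi)$. By Lemma 4,
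$$
J(\hat\pi)\ge\tilde J(\hat\pi)\ge\tilde J(\pi)-\eta\ge J(\pi)-\varepsilon/2-\eta\ge J(\pi)-\varepsilon .
$$

**Step 2: Resources for Theorem 1.** The quantities $R$, $1/\alpha$ and $1/\tau$ are bounded by polynomials in $d,B,A,H,1/\varepsilon$. By Hoeffding's inequality, each call to Estimate and each second screening batch needs $O(\tau^{-2}\log(dD/\delta_0))$ episodes. The first screening batch is only as long as one learner call requires. The solver calls are bounded by Lemma 2. Thus $D$ enters the number of episodes only through its logarithm.

In the running time, screening and Estimate loop over $j\in[D]$, which costs one factor of $D$. Gates and atoms are explicit formulas in at most $d$ dictionary elements. Evaluating a learned rule uses only the atoms and stored objects of its own layer. Evaluation costs therefore do not compound across layers.

**Step 3: Resources for Theorem 2.** Condition (V3) supplies the measure required by Lemma 3. At layer $1$ it is $\rho$. At later layers, $\tilde\nu=N/m\le\sum_{j\in W}|\psi_j|$, because $\|\hat\theta_i\|_\infty\le1$. The dominating measure has mass at most $dB$ and can be sampled. Thinning it gives the Poisson processes in expected polynomial time.

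From Eq. (3) and $R=\tilde O(d^2)$,
$$
\frac1\alpha=\tilde O\Big(\frac{Bd^4H^2}\varepsilon\Big),\qquad\frac1\tau=\tilde O\Big(\frac{AB^2d^5H^3}\varepsilon\Big).
$$
Let $L_0=\log(4dDM/\delta_0)$. There are $O(H^2R)$ solver calls, each using $O(A^2L_0/\alpha^2)$ episodes. There are $O(HR)$ screening batches and calls to Estimate, each using $O(L_0/\tau^2)$ episodes when ERM is the learner. The total is
$$
\tilde O\Big(\frac{A^2B^2d^{10}H^6L_0}{\varepsilon^2}+\frac{A^2B^4d^{12}H^7L_0}{\varepsilon^2}\Big),
$$
which is the claimed bound. The time bounds follow as in Step 2. $\blacksquare$

**Proof of Proposition 1.** We use the construction of Papadimitriou and Tsitsiklis (1987) for unobserved MDPs. Take a 3-CNF formula with $H$ variables and $k$ clauses. Each layer has the states $[k]\cup\{\star\}$, the actions are true and false, and $\rho$ is uniform on $[k]$.

Suppose action $a$ is played in state $i\in[k]$ at layer $h$. If setting variable $h$ to $a$ satisfies clause $i$, the reward is $1$ and the next state is $\star$. Otherwise the reward is $0$ and the next state is $i$. The state $\star$ is absorbing and gives no reward.

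Indicators of states form a $1$-regular dictionary with $D=d=k+1$. Let $\Pi_h$ consist of the two constant rules. Then $\Pi$ is the set of truth assignments, and $J(\pi)$ is the fraction of clauses that $\pi$ satisfies.

On a satisfiable formula, the supposed algorithm finds an assignment satisfying at least a $0.9$ fraction of the clauses. Håstad (2001) proved that, for every $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which no assignment satisfies more than a $7/8+\gamma$ fraction. Taking $\gamma=0.01$ completes the proof. $\blacksquare$

## D Discussion

**Comparison with Huang et al. (2023).** Our improvement is computational. Their algorithm processes all of $\Pi$, which takes exponential time even when each layer has two rules. Applied to a dictionary, their representation learning extension searches over $\binom Dd$ candidate feature maps per layer. Algorithm 1 avoids both enumerations.

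Their results are stronger in other respects. They estimate the state distributions of every policy in the class, handle offline data, and allow arbitrary finite classes of candidate features. We also do not claim to improve their sample complexity in $d$ or $H$.

**Access to the features.** Theorem 1 only evaluates $\psi$ and $u$ at visited states. For general features, however, computing the change of basis in Section 2.1 involves sums over the state space. This is done once and independently of the MDP, and it is not included in our running time. No such computation is needed for wavelets or other systems with explicit dual functions. Theorem 2 additionally uses samplers, and its output policy calls the ERM oracle when it acts. The policy of Theorem 1 makes no learner calls after training.

**Relation to hardness results.** Golowich et al. (2024b) give a cryptographic separation between exploration and regression in block MDPs. Krishnamurthy et al. (2025) prove statistical lower bounds for agnostic policy learning, even with resets. In both settings the learner has no description of the state distributions. Theorem 1 shows that a linear description of these distributions, together with agnostic classification, suffices for efficient learning from ordinary episodes.
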